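# A Short Proof of the Predictive CLT for Bayes-Filtered Transformers via a Compensated Product

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictive central limit theorem (CLT) of Fortini, Ng, Petrone, Rousseau and Wei gives a Gaussian approximation to the posterior implied by a predictive rule that need not be a martingale. Its proof centres the predictive updates, transfers the hypotheses to the centred process, and then invokes an almost sure conditional CLT for martingale arrays. We give a direct proof of about a page that invokes no CLT. It uses one martingale, a product of ratios formed from the raw updates. The martingale starts near the Gaussian characteristic function and ends near the complex exponential of the rescaled prediction error, so the theorem follows by taking a conditional expectation. The proof also removes both $L^1$-domination assumptions on the drift, and an example shows that the resulting theorem is strictly more general.

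## 1 Introduction

A *predictive rule* assigns a distribution for the next observation to every finite history. A Bayes-filtered transformer such as TabPFN is a rule of this kind, trained to imitate Bayesian prediction. When the predictions converge, the conditional law of their limit serves as a posterior. The main theorem of Fortini et al. [6, Theorem 5.3] states that this posterior is asymptotically Gaussian along almost every data sequence. The purpose of this paper is to prove that theorem more simply.

The **Beta-Bernoulli** model shows what has to be proved. Under a uniform prior, the predicted probability of success is $g_n=(1+\sum_{k\le n}Y_k)/(n+2)$. It converges to a limit $\tilde\theta$, and its updates $\Delta_k=g_k-g_{k-1}$ satisfy

$$
\tilde\theta-g_n=\sum_{k>n}\Delta_k,\qquad n\sum_{k>n}\Delta_k^2\to\tilde\theta(1-\tilde\theta).
$$

The predictive CLT turns the second relation, a property of individual paths, into a Gaussian limit for the conditional law of $\sqrt n(\tilde\theta-g_n)$.

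**The general setting.** Three features complicate the passage from paths to laws. The updates of a trained model have a conditional drift, whose sum may be small only through cancellation. The limiting covariance is random and is unknown at time $n$. Finally, the conditional laws must converge almost surely. In [6] the first feature is treated by an auxiliary scalar theorem, and the other two are left to a theorem of Crimaldi [4]. We treat all three with one construction.

**Contributions.**

- **A direct proof.** We prove the multivariate theorem, with random covariance and almost sure convergence, from textbook martingale convergence and the expansion of $\log(1+\mathrm iz)$. The argument in Appendix B.2 replaces both the reduction in [6] and the theorem of [4] on which that reduction rests.
- **Fewer assumptions.** The only conditions on the drift are pathwise limits. The two domination conditions of [6], which its diagnostics cannot test, are unnecessary.

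**Outline.** Section 2 fixes notation and Section 3 attributes the ideas we use. Section 4 explains the construction, Section 5 gives the statements, and Section 6 gives the example. Appendix A contains two standard lemmas with their proofs, and Appendix B proves the theorems.

## 2 Background

**Predictive rules.** Let $Z_n=(X_n,Y_n)$ take values in $\mathcal X\times\mathcal Y\subseteq\mathbb R^d\times\mathbb R$. Put $\mathcal G_n=\sigma(Z_{1:n})$, with $\mathcal G_0$ trivial and $\mathcal G_\infty=\sigma(Z_1,Z_2,\dots)$, and write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal G_n]$. The rule specifies distribution functions

$$
F_n(x,t)=\mathbb P(Y_{n+1}\le t\mid X_{n+1}=x,\ Z_{1:n})
$$

of laws on $\mathcal Y$. Its **updates** and **drifts** are

$$
\Delta_k(x,t)=F_k(x,t)-F_{k-1}(x,t),\qquad b_k(x,t)=\mathbb E_{k-1}\Delta_k(x,t).
$$

**Martingale facts.** We use the following three results [14], which extend to complex variables through real and imaginary parts.

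1. A martingale stopped at a stopping time is a martingale.
2. A martingale $(M_k)$ dominated by an integrable variable converges a.s. and in $L^1$, and its limit $M$ satisfies $\mathbb E_kM=M_k$.
3. If $U$ is integrable and $\mathcal G_\infty$-measurable, then $\mathbb E_nU\to U$ a.s. (Lévy's upward theorem).

## 3 Related Work

Predictive CLTs for exchangeable sequences appear in [7]. Beyond the martingale case, the established route is to subtract the drift and apply a martingale CLT. Berti et al. [2, Remark 4] do this for quasi-martingales, using [4]. Fortini et al. [6, Theorem E.4 and Appendix F.3] extend the reduction to signed drift conditions, and theirs is the only earlier proof of the full theorem known to us. Tan et al. [13] adapt the quasi-martingale version to predictive means. Kobayashi et al. [11] use the signed version with its domination assumption. Battiston and Cappello [1] obtain CLTs for almost conditionally identically distributed sequences through generalised martingale CLTs. That class is defined by bounds on the absolute drift.

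The closest earlier technique is that of McLeish [12], who proved a martingale CLT with the product $\prod_k(1+\mathrm i\xi_k)$, stopped when the sum of squares becomes large. His method was extended to random limiting variances in [8, Chapter 3] and to conditional laws in [5, 4]. We take the product and the use of stopping from McLeish. The conditional results are our precedent for approximating the variance by a quantity known at time $n$ and for using conditional dominated convergence, a lemma due to Blackwell and Dubins [3] and Hunt [9]. Dividing by a predictable factor to obtain a martingale is also classical; see [10] for its use with complex exponentials. Our contribution is the combination described next, which applies directly to the uncentred updates.

## 4 Methodology

This section is an informal guide to Appendix B.2. Consider one coordinate and fix $n$. For $k>n$, let $\xi_k=n^{\gamma/2}\Delta_k$ and $\beta_k=n^{\gamma/2}b_k$. Suppose that $\sum_{k>n}\xi_k^2$ is close to a random limit $v$. We want $\mathbb E_ne^{\mathrm iS}$ to be close to $e^{-v/2}$, where $S=\sum_{k>n}\xi_k$. The proof follows the process

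$$
\mathbb E_n\bigl[e^{-v/2}\bigr]\prod_{j=n+1}^{k}\frac{1+\mathrm i\xi_j}{1+\mathrm i\beta_j},\qquad k\ge n,
$$

until its modulus exceeds $2$.

**The denominator removes the drift.** Every ratio has conditional mean one, so the process is a martingale. Every denominator has modulus at least one, so upper bounds on the process require no integrability of the drift. The product of the denominators is close to one whenever $\sum\beta_j$ and $\sum\beta_j^2$ are small. These are our two drift conditions.

**The starting value removes the random variance.** The numerators multiply to approximately $e^{\mathrm iS+v/2}$. The starting value asymptotically cancels $e^{v/2}$, so the martingale ends near $e^{\mathrm iS}$.

**One threshold serves almost all paths.** After this cancellation the modulus is at most $1+o(1)$, however large $v$ is. Stopping at $2$ therefore provides an integrable bound and has no effect for large $n$. There is no need to truncate $v$ or to take a second limit.

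## 5 A Predictive CLT without Domination of the Drift

We write $\mathcal L(\,\cdot\mid Z_{1:n})$ for a regular conditional law, and limits of laws are weak limits. Appendix B proves both theorems of this section.

### 5.1 Convergence of the predictive distributions

The CLT refers to the limit constructed in [6, Theorem 5.1]. To keep the paper self-contained, we restate that result and give a condensed proof along the same lines.

**Theorem 5.1.** *Suppose that:*

- **(i)** *$\mathcal Y$ is compact;*
- **(ii)** *for each $t\in\mathcal Y$, the family $\{F_n(\cdot,t)\}_n$ is a.s. equicontinuous;*
- **(iii)** *for each $x$ and $t$, the series $\sum_kb_k(x,t)$ converges a.s.*

*Then there are random distribution functions $\tilde F(x,\cdot)$ such that, almost surely, $F_n(x,\cdot)\to\tilde F(x,\cdot)$ weakly for all $x\in\mathcal X$. If $\mathbb E\tilde F(x,\cdot)$ is continuous at $t$, then $F_n(x,t)\to\tilde F(x,t)$ a.s.*

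### 5.2 Predictive CLT

Fix pairs $(x_1,t_1),\dots,(x_m,t_m)$. Let $\mathbf F_n$, $\tilde{\mathbf F}$, $\boldsymbol\Delta_k$ and $\mathbf b_k$ be the vectors in $\mathbb R^m$ obtained by evaluating $F_n$, $\tilde F$, $\Delta_k$ and $b_k$ at these pairs.

**Theorem 5.2.** *In the setting of Theorem 5.1, let $\mathbb E\tilde F(x_j,\cdot)$ be continuous at $t_j$ for each $j$. Suppose that, for some $\gamma>0$:*

- **(ia)** *$n^{\gamma/2}\sum_{k>n}\mathbf b_k\to\mathbf 0$ a.s.;*
- **(ib)** *$n^{\gamma}\sum_{k>n}\|\mathbf b_k\|^2\to0$ a.s.;*
- **(ii)** *$\mathbb E\bigl[\sup_{k\ge1}k^{\gamma/2}\|\boldsymbol\Delta_k\|\bigr]<\infty$;*
- **(iii)** *$\mathbf R_n:=n^\gamma\sum_{k>n}\boldsymbol\Delta_k\boldsymbol\Delta_k^\top$ converges a.s. to a finite random matrix $\mathbf V$.*

*Then*

$$
\mathcal L\bigl(n^{\gamma/2}(\mathbf F_n-\tilde{\mathbf F})\mid Z_{1:n}\bigr)\to\mathcal N_m(\mathbf 0,\mathbf V)\qquad\text{a.s.}
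$$

**Comparing the conditions.** Since $m$ is finite, the coordinatewise conditions of [6, Theorem 5.3] imply the conditions with the same labels above. That theorem makes these further assumptions:

- The sequences $n^{\gamma/2}\sum_{k>n}\mathbf b_k$ and $n^{\gamma/2}\sup_{k\ge n}\|\mathbf b_k\|$ are dominated in $L^1$, and the second also tends to zero.
- The matrix $\mathbf V$ is positive definite, and $\gamma\le1$.

Its conclusion is the same, so Theorem 5.2 contains it in full.

## 6 Example

**A Beta-Bernoulli rule with a corrupted block.** The following rule satisfies Theorem 5.2 and violates the domination assumption of [6]. Take binary labels without covariates, and let $N$ be the time of the first success. Set $Y_k'=1$ when $N^2<k\le2N^2$, and $Y_k'=Y_k$ otherwise. Define

$$
\mathbb P(Y_{n+1}=1\mid Y_{1:n})=g_n=\frac{1+\sum_{k\le n}Y'_k}{n+2},
\qquad
\Delta_k=g_k-g_{k-1}=\frac{Y'_k-g_{k-1}}{k+2}.
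$$

We may work with $g_n$ because $F_n(t)=1-g_n$ for $0\le t<1$. Whether $k$ lies in the block is known at time $k-1$, so $b_k=\Delta_k$ inside the block and $b_k=0$ outside it. Also $\mathbb P(N>j)=1/(j+1)$, so $N$ is a.s. finite and $\mathbb EN=\infty$.

**The conditions hold with $\gamma=1$.** Only finitely many drifts are non-zero, which gives (ia), (ib) and the drift condition of Theorem 5.1. The bound $|\Delta_k|\le1/k$ gives (ii). After the block the rule is a Pólya urn, so $g_n\to\tilde\theta\in(0,1)$ a.s. The averages of $Y_k'$ have the same limit, and hence those of $(Y'_k-g_{k-1})^2$ tend to $\tilde\theta(1-\tilde\theta)$. Summation by parts gives (iii) with $V=\tilde\theta(1-\tilde\theta)>0$.

**Domination fails.** Taking $n=N^2$,

$$
\sup_n\sqrt n\sum_{k>n}b_k\ \ge\ N(g_{2N^2}-g_{N^2})=\frac{N^3(1-g_{N^2})}{2N^2+2}\ \ge\ \frac N4(1-g_{N^2}).
$$

Given $N=j$, the rule is a martingale from time $j$ to time $j^2$. Therefore $\mathbb E[1-g_{N^2}\mid N]=N/(N+2)\ge1/3$, and the supremum has expectation at least $\mathbb EN/12=\infty$.

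## 7 Conclusion

**Summary.** The predictive CLT follows by comparing the initial and terminal values of one stopped product. Placing the drift in the denominator removes the reduction to a centred process, together with the domination assumptions used in that reduction.

**Limitations.** Condition (ii) is still a moment assumption, and a single path cannot verify it. We do not address the estimation of $\mathbf V$ or $\gamma$, or whether TabPFN meets the conditions.

**Outlook.** Inequality (5) below holds for every $n$. Under quantitative versions of the hypotheses, it could be a starting point for finite-sample error bounds.

## References

[1] M. Battiston and L. Cappello. Limit theorems for almost conditionally identically distributed random variables. arXiv:2611.28967, 2026.

[2] P. Berti, I. Crimaldi, L. Pratelli and P. Rigo. A central limit theorem and its applications to multicolor randomly reinforced urns. *Journal of Applied Probability* 48:527–546, 2011. Numbering as in arXiv:0904.0932.

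[3] D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics* 33:882–886, 1962.

[4] I. Crimaldi. An almost sure conditional convergence result and an application to a generalized Pólya urn. *International Mathematical Forum* 4(23):1139–1156, 2009.

[5] I. Crimaldi, G. Letta and L. Pratelli. A strong form of stable convergence. In *Séminaire de Probabilités XL*, 203–225. Springer, 2007.

[6] S. Fortini, K. Ng, S. Petrone, J. Rousseau and S. Wei. Uncertainty decomposition for Bayes-filtered transformers via Bayesian predictive inference. arXiv:2602.04596, 2026.

[7] S. Fortini and S. Petrone. Prediction-based uncertainty quantification for exchangeable sequences. *Philosophical Transactions of the Royal Society A* 381:20220142, 2023.

[8] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[9] G. A. Hunt. *Martingales et processus de Markov*. Dunod, 1966.

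[10] J. Jacod, A. Kłopotowski and J. Mémin. Théorème de la limite centrale et convergence fonctionnelle vers un processus à accroissements indépendants : la méthode des martingales. *Annales de l'Institut Henri Poincaré B* 18:1–45, 1982.

[11] Y. Kobayashi, D. Madaan and S. Joshi. Evaluation of active feature acquisition policies with tabular foundation models. arXiv:2610.07406, 2026.

[12] D. L. McLeish. Dependent central limit theorems and invariance principles. *Annals of Probability* 2:620–628, 1974.

[13] Y. S. Tan, K. Ng, R. Deng, S. Loganathan, Q. Zhang and B. Chakraborty. PFN-TS: Thompson sampling for contextual bandits via prior-data fitted networks. arXiv:2605.10137, 2026.

[14] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

## Appendix A. Proof preliminaries

Both lemmas are standard.

**Lemma A.1** ([3, 9]). *Let $D_n\ge0$ be $\mathcal G_\infty$-measurable, with $\mathbb E\sup_nD_n<\infty$ and $D_n\to0$ a.s. Then $\mathbb E_nD_n\to0$ a.s.*

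*Proof.* For each $r$, Lévy's theorem gives, almost surely,

$$
\limsup_n\mathbb E_nD_n\le\lim_n\mathbb E_n\sup_{j\ge r}D_j=\sup_{j\ge r}D_j.
$$

Let $r\to\infty$. ∎

**Lemma A.2.** *Let $\mu_n$ and $\mu$ be random probability measures on $\mathbb R^m$. Suppose that their characteristic functions satisfy $\hat\mu_n(\mathbf u)\to\hat\mu(\mathbf u)$ a.s. for each fixed $\mathbf u$. Then $\mu_n\to\mu$ weakly, a.s.*

*Proof.* The characteristic functions are jointly measurable in $(\omega,\mathbf u)$. By Fubini's theorem, for almost every $\omega$ they converge at Lebesgue-almost every $\mathbf u$. Fix such an $\omega$. Every $f\in C_c^\infty(\mathbb R^m)$ has the form $f(\mathbf y)=\int e^{\mathrm i\mathbf u^\top\mathbf y}h(\mathbf u)\,d\mathbf u$ with $h$ integrable, so dominated convergence gives

$$
\int f\,d\mu_n=\int\hat\mu_nh\to\int\hat\mu h=\int f\,d\mu.
$$

Thus $\mu_n\to\mu$ vaguely. The convergence is weak because $\mu$ is a probability measure. ∎

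## Appendix B. Proofs

### B.1 Proof of Theorem 5.1

Fix $(x,t)$ and put $B_n=\sum_{k\le n}b_k(x,t)$. Since $B_{n+1}$ is $\mathcal G_n$-measurable, $\sigma_K=\inf\{n\ge0:|B_{n+1}|>K\}$ is a stopping time. The martingale $F_n(x,t)-B_n$ stopped at $\sigma_K$ is bounded by $K+1$, so it converges. By (iii), almost surely $B_n$ converges and $\sigma_K=\infty$ for some integer $K$. Hence $F_n(x,t)$ converges a.s.

Condition (ii) extends to every real $t$, because $F_n(\cdot,t)$ is either zero or equal to $F_n(\cdot,\max(\mathcal Y\cap(-\infty,t]))$. So, on one event of probability one and for all rational $q$, the functions $F_n(\cdot,q)$ are equicontinuous and converge on a countable dense subset of $\mathcal X$. They are therefore Cauchy at every $x$. On this event define

$$
\tilde F(x,t)=\inf_{q\in\mathbb Q,\ q>t}\ \lim_nF_n(x,q).
$$

This function is non-decreasing and right-continuous in $t$. It equals $0$ below $\min\mathcal Y$ and $1$ from $\max\mathcal Y$ onwards. Comparing $t$ with rationals on either side gives

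$$
\tilde F(x,t-)\le\liminf_nF_n(x,t)\le\limsup_nF_n(x,t)\le\tilde F(x,t),
$$

which proves weak convergence. If $\mathbb E\tilde F(x,\cdot)$ is continuous at $t$, the two outer terms have equal expectations and hence agree a.s. ∎

### B.2 Proof of Theorem 5.2

Fix $\mathbf u\in\mathbb R^m$. For $k>n\ge1$ put

$$
\xi_{nk}=n^{\gamma/2}\mathbf u^\top\boldsymbol\Delta_k,\qquad
\beta_{nk}=\mathbb E_{k-1}\xi_{nk},\qquad
S_n=\sum_{k>n}\xi_{nk},\qquad
Q_n=\sum_{k>n}\xi_{nk}^2 .
$$

By Theorem 5.1, $S_n=n^{\gamma/2}\mathbf u^\top(\tilde{\mathbf F}-\mathbf F_n)$ a.s. By (ii), all the $|\xi_{nk}|$ are bounded by one integrable variable $W$. By (iii), $Q_n\to v:=\mathbf u^\top\mathbf V\mathbf u$ a.s., and consequently

$$
\sup_{k>n}\xi_{nk}^2\le\sup_{k>n}\xi_{k-1,k}^2=\sup_{k>n}\bigl(Q_{k-1}-(1-1/k)^\gamma Q_k\bigr)\to0\quad\text{a.s.}\tag{1}
$$

Let $c_n=\mathbb E_ne^{-v/2}\in[0,1]$. Since $v$ is $\mathcal G_\infty$-measurable, Lévy's theorem gives $c_n\to e^{-v/2}$ a.s.

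**Step 1: a martingale starting at $c_n$.** Define

$$
T_{nk}=c_n\prod_{j=n+1}^k\frac{1+\mathrm i\xi_{nj}}{1+\mathrm i\beta_{nj}}\quad(k\ge n),
\qquad
\tau_n=\inf\{k>n:|T_{nk}|>2\}.
$$

The $j$th denominator is the conditional mean of the $j$th numerator given $\mathcal G_{j-1}$, and it has modulus at least one. The numerator is bounded because $\boldsymbol\Delta_j\in[-1,1]^m$. Hence $(T_{nk})_{k\ge n}$ is a martingale.

Before $\tau_n$ its modulus is at most $2$, and each step multiplies the modulus by at most $1+W$. The stopped martingale is therefore dominated by $2(1+W)$. Its limit $T_n=\lim_kT_{n,k\wedge\tau_n}$ satisfies

$$
\mathbb E_nT_n=c_n,\qquad |T_n|\le2(1+W).\tag{2}
$$

**Step 2: the martingale ends near $e^{\mathrm iS_n}$.** This step is pathwise, outside a null set. Since $|1+\mathrm iz|\le e^{z^2/2}$ for real $z$,

$$
\sup_{k\ge n}|T_{nk}|\le c_ne^{Q_n/2}\to1.\tag{3}
$$

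Thus $\tau_n=\infty$ for all large $n$.

For real $z$, the identity $\log(1+\mathrm iz)=\mathrm iz+\int_0^z\frac{s}{1+\mathrm is}\,ds$ gives

$$
|\log(1+\mathrm iz)-\mathrm iz|\le\frac{z^2}{2},\qquad
\Bigl|\log(1+\mathrm iz)-\mathrm iz-\frac{z^2}{2}\Bigr|\le\frac{|z|^3}{3}.
$$

Apply the first bound to the denominators and the second to the numerators. Both remainder series converge absolutely, so whenever $\tau_n=\infty$ we have

$$
T_n=c_ne^{Q_n/2}\,e^{\mathrm iS_n+\varepsilon_n},\qquad
|\varepsilon_n|\le\Bigl|\sum_{k>n}\beta_{nk}\Bigr|+\frac12\sum_{k>n}\beta_{nk}^2+\frac{Q_n}{3}\sup_{k>n}|\xi_{nk}|.\tag{4}
$$

The three terms tend to zero by (ia), (ib) and (1), respectively. Together with (3), this shows that $T_n-e^{\mathrm iS_n}\to0$ a.s.

**Step 3: conditional expectation.** By (2), $|e^{\mathrm iS_n}-T_n|\le3+2W$. Lemma A.1 therefore gives

$$
\bigl|\mathbb E_ne^{\mathrm iS_n}-c_n\bigr|\le\mathbb E_n\bigl|e^{\mathrm iS_n}-T_n\bigr|\to0\quad\text{a.s.}\tag{5}
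$$

Hence, for every $\mathbf u$,

$$
\mathbb E_n\exp\bigl(\mathrm i\,n^{\gamma/2}\mathbf u^\top(\tilde{\mathbf F}-\mathbf F_n)\bigr)\to\exp\bigl(-\tfrac12\mathbf u^\top\mathbf V\mathbf u\bigr)\quad\text{a.s.}
$$

Replace $\mathbf u$ by $-\mathbf u$ and apply Lemma A.2. ∎
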